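# A Short Proof and a Correction of a Dissipativity Criterion for Random Input Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns discrete-time linear systems whose input delays are independent, identically distributed, bounded, and at least one step long. LoCicero, Strong, and Bridgeman stated a linear matrix inequality (LMI) criterion for such systems to be dissipative in expectation. As printed, the criterion is false, because a Schur complement is interchanged with an expectation; a stable counterexample with one state is given. The criterion is then proved with these operations in the correct order, which is the condition that the original argument arrives at before its last step. The proof consists of one substitution and two elementary delay estimates, and it uses no Lyapunov-Krasovskii functional or interpolation series. The printed LMI is also shown to be sufficient under a moment condition on the delay or, for deterministic inputs, when the output weight is positive semi-definite.

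*Key words:* random delays, dissipativity, linear matrix inequalities, input-output methods

## 1 Introduction

Commands sent over a network reach the plant late, and the lateness changes from one step to the next. Worst-case bounds on the delay ignore how rarely the worst case occurs, so criteria that use its distribution are attractive.

One route to delay-dependent criteria is to build a Lyapunov-Krasovskii (L-K) functional and bound its difference with free-weighting matrices [4]. In deterministic problems, such matrices can often be eliminated afterwards [11,12]. A second route is to bound the energy of the delayed signal, and of the error that the delay causes, and then apply an input-output argument [3,7,8]. Mean-square input-output methods have also been developed for random transmission delays [13], as have techniques for converting expected matrix inequalities into LMIs [6].

Dissipativity [10] has a stochastic counterpart [5], which LoCicero, Strong, and Bridgeman [9] applied to random input delays. Their main result, Theorem 4 of Reference [9], is a distribution-dependent LMI criterion. Its proof takes the first route. It uses a five-term L-K functional, three completions of squares, Newton's series, and a recursive reduction of the resulting block matrix. No other proof is known to the author.

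This note takes the second route. For independent, identically distributed (i.i.d.) bounded delays of at least one step, the results are as follows.

- The printed theorem cannot be proved, because it is false (Theorem 3). The last step of its proof declares two conditions equivalent, called (L) and (L\*) below, and prints the weaker one, (L).
- With the hypothesis (L\*), the theorem holds for every system, quadratic supply rate, and delay distribution in its scope. It even holds for inputs that depend causally on the delays (Theorem 2(a)).
- The printed hypothesis (L) suffices under a moment condition (Theorem 2(b)). For deterministic inputs, it also suffices when $Q\succeq0$ (Proposition 1).

The short proof is Lemma 1 together with Theorems 1 and 2. Lemma 1 is an averaged form of the deterministic delay estimates used in References [3,7,8], and the removal of free-weighting matrices is in the spirit of References [11,12]. The new step is the test vector in Theorem 2, which lets the realized delayed input occupy both delayed slots of the LMI. This makes interpolation between delay values unnecessary.

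### 1.1 Preliminaries

Stacked column vectors are written $(x,u,\dots)$, and $\|z\|_F^2:=z^\top Fz$ for $F\succeq0$. Asterisks stand for blocks determined by symmetry, and $\mathrm{He}(M):=M+M^\top$.

The delays $w_0,w_1,\dots$ are i.i.d. on $\{w_m,\dots,w_M\}$, and $w$ denotes a generic delay. It is assumed that $w_m\ge1$, as the factor $\sqrt{w-1}$ in the LMI of Reference [9] requires. Throughout,
$$h:=w_M-1,\qquad \tau:=w-1,\qquad \nu:=\mathbb E\,\tau^2 .$$
Since $0\le\tau\le h$, one has $\nu\le h\,\mathbb E\tau\le h^2$.

### 1.2 A Motivating Example

Let $\tau=1$ with probability $1/4$ and $\tau=0$ otherwise. Then
$$\mathbb E\begin{bmatrix}1/8&\sqrt\tau\\ \sqrt\tau&1\end{bmatrix}=\begin{bmatrix}1/8&1/4\\1/4&1\end{bmatrix}\succ0,
\qquad\text{but}\qquad \mathbb E\big(\tfrac18-\tau\big)=-\tfrac18 .$$
Thus a random matrix can have a positive definite mean while its Schur complement has a negative mean. This is the difference between (L) and (L\*). Section 4 shows that it can produce a false certificate.

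## 2 Dissipativity and Random Delays

This section fixes the notion of dissipativity and proves the only two facts about the delay that the main proof needs. Consider
$$G:\quad x(k+1)=Ax(k)+Bv(k),\qquad y(k)=Cx(k)+Dv(k),\qquad v(k)=u(k-w_k),\tag{1}$$
with $x(k)\in\mathbb R^n$ and $u(k)\in\mathbb R^m$. The initial data $x(0),u(-w_M),\dots,u(-1)$ are deterministic. For symmetric $Q$ and $R$, the supply rate is
$$s(y,u):=y^\top Qy+2y^\top Su+u^\top Ru .$$

**Definition 1.** The system $G$ is *$(Q,S,R)$-dissipative in expectation* if there is a $\beta\in\mathbb R$, depending only on the initial data, such that
$$\mathbb E\sum_{k=0}^Ts(y(k),u(k))\ge\beta\tag{2}$$
for all $T\ge0$ and all deterministic inputs.

This is the definition of Reference [9], written with the finite-horizon sum used in the proofs there. More generally, an input is called *causal* if each $u(k)$ is a function of $w_0,\dots,w_k$. Deterministic inputs are causal, and so are inputs generated by causal feedback. Let $\eta(k):=u(k)-u(k-1)$.

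**Lemma 1.** *For every causal input, all $F,Z\succeq0$, and all $T\geq0$,*
$$\mathbb E\sum_{k=0}^T\|v(k)\|_F^2\le\mathbb E\sum_{k=-h}^T\|u(k-1)\|_F^2,\qquad
\mathbb E\sum_{k=0}^T\|u(k-1)-v(k)\|_Z^2\le\nu\,\mathbb E\sum_{k=-h}^T\|\eta(k)\|_Z^2 .$$

**Proof.** Let $\pi_j=\mathbb P(\tau=j)$. The delay $w_k$ is independent of the inputs before time $k$, and $u(k-1)-u(k-1-j)=\sum_{i=1}^j\eta(k-i)$. Using the Cauchy-Schwarz inequality in the second line,
$$\mathbb E\|v(k)\|_F^2=\sum_{j=0}^h\pi_j\,\mathbb E\|u(k-1-j)\|_F^2,$$
$$\mathbb E\|u(k-1)-v(k)\|_Z^2\le\sum_{j=0}^h\pi_j\,j\sum_{i=1}^j\mathbb E\|\eta(k-i)\|_Z^2 .$$
Sum over $0\le k\le T$. The shifted indices $k-j$ and $k-i$ stay in $[-h,T]$, while $\sum_j\pi_j=1$ and $\sum_j\pi_jj^2=\nu$. ∎

## 3 Certifying Dissipativity in Expectation

### 3.1 A General Criterion

Lemma 1 leads directly to a criterion in which the distribution enters only through $\nu$. Below, $a$ is a placeholder for $u(k-1)$.

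**Theorem 1.** *Suppose that there are $P,F,Z\succeq0$ such that, for all $x\in\mathbb R^n$ and $u,a,v\in\mathbb R^m$,*
$$s(Cx+Dv,u)\ \ge\ \|(Ax+Bv,u)\|_P^2-\|(x,a)\|_P^2+\|a\|_F^2-\|v\|_F^2+\nu\|u-a\|_Z^2-\|a-v\|_Z^2 .\tag{3}$$
*Then (2) holds for every causal input, with*
$$\beta=-\|(x(0),u(-1))\|_P^2-\sum_{k=-h}^{-1}\Big(\|u(k-1)\|_F^2+\nu\|\eta(k)\|_Z^2\Big).$$

**Proof.** Evaluate (3) at $(x(k),u(k),u(k-1),v(k))$, sum over $0\le k\le T$, and take expectations. The $P$-terms telescope to at least $-\|(x(0),u(-1))\|_P^2$. By Lemma 1, the $F$-terms and $Z$-terms are bounded below by the remaining part of $\beta$. ∎

### 3.2 LMI Criteria

The matrices of Reference [9] are recalled first. The decision variables are $P\succeq0$ of size $n+m$, matrices $X,Y\succeq0$ and $Z_1,Z_2\succ0$ of size $m$, and $M,N,W\in\mathbb R^{3m\times m}$ with square blocks $M_i,N_i,W_i$. The symmetric matrix $\Pi$, written there as $\Pi_0-\Pi_1-\Pi_2-\Pi_3-\Pi_4$, is given by
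$$\begin{aligned}\theta^\top\Pi\theta={}&s(Cx+Dv,u)-\|(Ax+Bv,u)\|_P^2+\|(x,a)\|_P^2\\
&-\|a\|^2_{(w_M-w_m+1)X+Y}+\|v\|_X^2+\|b\|_Y^2-h\|u-a\|_{Z_1+Z_2}^2\\
&-2\zeta^\top\big(M(a-v)+N(a-b)+W(v-b)\big),\end{aligned}\tag{4}$$
where $\theta=(x,u,a,v,b)$ and $\zeta=(a,v,b)$. Partition $\Pi$ into blocks $\Pi_{ij}$ according to $(x,u,a)$, $v$, and $b$. With $d=w_M-w$, set
$$\widetilde\Pi=\begin{bmatrix}\Pi_{11}&\Pi_{12}+\Pi_{13}&d\,\Pi_{12}\\ *&\Pi_{22}+\Pi_{33}+\mathrm{He}(\Pi_{23})&d(\Pi_{22}+\Pi_{23})\\ *&*&d^2\Pi_{22}\end{bmatrix},\qquad
\mathcal L(w)=\begin{bmatrix}\widetilde\Pi&\widetilde N&\widetilde M&\widetilde W\\ *&Z_2&0&0\\ *&*&Z_1&0\\ *&*&*&Z_1\end{bmatrix},$$
$$\widetilde N=\sqrt h\begin{bmatrix}0\\N_1\\N_2+N_3\\dN_2\end{bmatrix},\qquad
\widetilde M=\sqrt\tau\begin{bmatrix}0\\M_1\\M_2+M_3\\dM_2\end{bmatrix},\qquad
\widetilde W=\sqrt d\begin{bmatrix}0\\W_1\\W_2-W_3\\dW_2\end{bmatrix},$$
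where the zero blocks in the last line have $n+m$ rows. The two conditions are
$$\mathbb E\,\mathcal L(w)\succeq0,\tag{L}$$
$$\mathbb E\Big(\widetilde\Pi-\widetilde NZ_2^{-1}\widetilde N^\top-\widetilde MZ_1^{-1}\widetilde M^\top-\widetilde WZ_1^{-1}\widetilde W^\top\Big)\succeq0.\tag{L*}$$

Condition (L) is the printed hypothesis. Condition (L\*) is the inequality $\mathbb E\widetilde\Upsilon'\succeq0$ at the end of the proof in Reference [9]. It is also an LMI, after taking one Schur complement for each value of $w$.

The difference is easiest to see with test vectors $z=(\chi,q_1,q_2,q_3)$, partitioned like $\mathcal L$, with $\chi$ deterministic. Condition (L) says that
$$\mathbb E\big(z^\top\mathcal L(w)z\big)\ge0\tag{5}$$
whenever the $q_i$ are constant. Condition (L\*) says that (5) holds even when the $q_i$ depend on $w$, because minimizing over the $q_i$ for each $w$ produces the matrix inside (L\*).

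**Theorem 2.** *Consider (1), with i.i.d. delays in $\{w_m,\dots,w_M\}$ and $w_m\ge1$. Suppose that there are decision variables for which either*

*(a) condition (L\*) holds, or*

*(b) condition (L) holds and $\nu\le h\,(\mathbb E\sqrt\tau)^2$.*

*Then $G$ is $(Q,S,R)$-dissipative in expectation, and (2) holds for all causal inputs.*

**Proof.** The plan is to obtain (3) from (5) with a single test vector, chosen so that $M$, $N$, and $W$ cancel.

Suppose first that $\nu>0$. Let $g=\sqrt\tau/\mathbb E\tau$ in case (a), and let $g$ be the constant $1/\mathbb E\sqrt\tau$ in case (b). Put $c=\mathbb Eg^2$. In both cases,
$$\mathbb E(\sqrt\tau\,g)=1,\qquad \nu c\le h .$$
Fix arbitrary vectors $x,u,a,v$, put $e=a-v$, and apply (5) with
$$\chi=(x,u,a,v,0),\qquad q_1=e/\sqrt h,\qquad q_2=g\,e,\qquad q_3=0 .$$
For $\theta=(x,u,a,v,v)$ and $\zeta=(a,v,v)$, the definitions give
$$\chi^\top\widetilde\Pi\chi=\theta^\top\Pi\theta,\qquad \chi^\top\widetilde N=\sqrt h\,\zeta^\top N,\qquad \chi^\top\widetilde M=\sqrt\tau\,\zeta^\top M .$$
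Hence (5) reads
$$\theta^\top\Pi\theta+2\zeta^\top(M+N)e+\|e\|_Z^2\ge0,\qquad Z:=cZ_1+Z_2/h .$$
Since $b=v$, the last line of (4) equals $-2\zeta^\top(M+N)e$ and cancels the middle term. Let $F=X+Y$ and discard $(w_M-w_m)\|a\|_X^2\ge0$. What remains is
$$s(Cx+Dv,u)\ge\|(Ax+Bv,u)\|_P^2-\|(x,a)\|_P^2+\|a\|_F^2-\|v\|_F^2+h\|u-a\|_{Z_1+Z_2}^2-\|a-v\|_Z^2 .\tag{6}$$
Because $\nu c\le h$ and $\nu\le h^2$, one has $\nu Z\preceq h(Z_1+Z_2)$. Thus (6) implies (3), and Theorem 1 applies.

If $\nu=0$, then $v(k)=u(k-1)$ almost surely. Taking $\chi=(x,u,v,v,0)$ and $q_1=q_2=q_3=0$ in (5) gives $s(Cx+Dv,u)\ge\|(Ax+Bv,u)\|_P^2-\|(x,v)\|_P^2$, which telescopes to (2). ∎

The entries $W_2-W_3$ and $d(\Pi_{22}+\Pi_{23})$ above are reproduced as printed. The change of variables $v=b+d\ell$ underlying $\widetilde\Pi$ would give $W_2+W_3$ and $d(\Pi_{22}+\Pi_{23}^\top)$. Every result in this note holds for either version. The test vector does not meet these entries, and the two versions coincide in the counterexample.

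### 3.3 Comparison with the Printed Criterion

Theorem 2(b) confirms the printed theorem for a range of distributions.

- It covers the uniform distribution on $\{1,\dots,5\}$ used in Reference [9]. There, $\nu=6$ and $h(\mathbb E\sqrt\tau)^2=\frac4{25}(3+\sqrt2+\sqrt3)^2>6$.
- It covers every distribution when $3(w_m-1)\ge w_M-1>0$. Indeed, $t=\sqrt{\tau/h}$ then lies in $[1/\sqrt3,1]$, where $2t-1-t^4=(1-t)(t^3+t^2+t-1)\ge0$. Therefore $\nu/h^2=\mathbb Et^4\le2\mathbb Et-1\le(\mathbb Et)^2$.

The moment condition is not claimed to be necessary. For passivity-type supply rates, it can be dropped.

**Proposition 1.** *If $Q\succeq0$ and (L) holds, then $G$ satisfies Definition 1 for deterministic inputs.*

**Proof.** The case $\nu=0$ is covered by Theorem 2(b), so let $\nu>0$ and $\mu=\mathbb E\tau$. The derivation of (6) with $g=1/\mathbb E\sqrt\tau$ did not use the moment condition. Since $\tau\le\sqrt{h\tau}$, one has $\mu^2c\le h$, and also $\mu^2\le h^2$. Thus (3) holds with $\mu^2$ in place of $\nu$.

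Evaluate this inequality at $(\mathbb Ex(k),u(k),u(k-1),\mathbb Ev(k))$, noting that the means obey the state and output equations in (1). By convexity,
$$\mathbb Es(y(k),u(k))\ge s(\mathbb Ey(k),u(k)),\qquad \|\mathbb Ev(k)\|_F^2\le\mathbb E\|v(k)\|_F^2 .$$
Moreover, $u(k-1)-\mathbb Ev(k)=\sum_{i=1}^h\mathbb P(\tau\ge i)\,\eta(k-i)$, and these weights sum to $\mu$. The Cauchy-Schwarz inequality therefore gives
$$\sum_{k=0}^T\|u(k-1)-\mathbb Ev(k)\|_Z^2\le\mu^2\sum_{k=-h}^T\|\eta(k)\|_Z^2 .$$
Summation now proceeds as in Theorem 1. ∎

For $\nu>0$, the proof of Theorem 2 also shows that (3) is feasible whenever (L\*) is. Inequality (3) is an LMI of size $n+3m$ with only three matrix variables, so it can replace (L\*) at no cost in conservatism.

## 4 A Numerical Counterexample

This section shows that (L) alone does not imply dissipativity in expectation.

**Theorem 3.** *Let $w_m=1$, $w_M=2$, and $\mathbb P(w=2)=1/4$. There are an asymptotically stable system (1), with $n=m=1$ and two outputs, and a supply rate with indefinite $Q$, for which (L) holds strictly but Definition 1 fails.*

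**Proof.** For parameters $K\ge1$ and $0\le\delta<1$, consider
$$x(k+1)=-(1-\delta)x(k)-2\delta v(k),\qquad y=(x,v),$$
$$s(y,u)=2K(x+u)^2-5x^2+13xv-2v^2 .$$
That is, $Q=\left[\begin{smallmatrix}2K-5&13/2\\13/2&-2\end{smallmatrix}\right]$, $S=(2K,0)$, and $R=2K$. It is shown first that (L) holds for large $K$ and small $\delta$, and then that an alternating input violates (2).

*Feasibility.* Choose
$$P=K\begin{bmatrix}1&-1\\-1&1\end{bmatrix},\quad X=Y=0,\quad Z_1=1,\quad Z_2=\tfrac1{32},\quad N=0,\quad M=(-6,2,0),\quad W=(-\tfrac12,0,0).$$
Let $z=(x,u,a,b,\ell,q_1,q_2,q_3)$. In the scalar case, the quadratic form of $\widetilde\Pi$ is (4) evaluated at $v=b+d\ell$. This equals $v_1:=b+\ell$ with probability $3/4$ and $v_2:=b$ with probability $1/4$. At $\delta=0$,
$$z^\top\mathbb E\mathcal L(w)\,z=K\big((x+u)^2+(x-a)^2\big)+\Phi,$$
where the following form does not depend on $K$:
$$\begin{aligned}\Phi={}&\mathbb E\big(-5x^2+13xv-2v^2+(12a-4v)(a-v)\big)-\tfrac{33}{32}(u-a)^2+\tfrac34a(v_1-v_2)\\
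&+(v_2-3a)q_2-\tfrac34aq_3+\tfrac1{32}q_1^2+q_2^2+q_3^2 .\end{aligned}$$
On the subspace $x=a=-u$,
$$\begin{aligned}\Phi&=\tfrac{23}8a^2+\tfrac32v_1^2+\tfrac12v_2^2-\tfrac32a(v_1+v_2)+(v_2-3a)q_2-\tfrac34aq_3+\tfrac1{32}q_1^2+q_2^2+q_3^2\\
&=\tfrac7{64}a^2+\tfrac32\big(v_1-\tfrac a2\big)^2+\tfrac14v_2^2+\tfrac1{32}q_1^2+\big(q_2+\tfrac{v_2-3a}2\big)^2+\big(q_3-\tfrac38a\big)^2,\end{aligned}$$
which is positive definite there.

Finsler's lemma [1,2] states that if a quadratic form $\Phi$ is positive definite on the kernel of a positive semi-definite form $H$, then $\Phi+KH$ is positive definite for all large $K$. Fix such a $K\ge1$ for $H=(x+u)^2+(x-a)^2$. By continuity, $\mathbb E\mathcal L(w)\succ0$ persists for some $\delta$ with $0<\delta\le1/(24K)$. Fix this $\delta$. The system is then asymptotically stable.

*Failure of dissipativity.* Let $x(0)=1$ and $u(k)=(-1)^{k+1}$ for $k\ge-2$. Then $v(k)=(-1)^k\sigma_k$, where $\sigma_k=1$ if $w_k=1$ and $\sigma_k=-1$ if $w_k=2$. Writing $x(k)=(-1)^k(1+\rho_k)$ gives
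$$\rho_0=0,\qquad\rho_{k+1}=(1-\delta)\rho_k+\delta(2\sigma_k-1).$$
The variable $2\sigma_k-1$ has mean $0$ and variance $3$, and it is independent of $\rho_k$. By induction, $\mathbb E\rho_k=0$ and $\mathbb E\rho_k^2\le3\delta$. Since $\mathbb E\sigma_k=1/2$,
$$\mathbb Es(y(k),u(k))=2K\,\mathbb E\rho_k^2-5(1+\mathbb E\rho_k^2)+\tfrac{13}2-2\le-\tfrac12+6K\delta\le-\tfrac14 .$$
The left side of (2) therefore tends to $-\infty$, and no $\beta$ exists. ∎

Because the system is stable and the signals are bounded, other initial data change the sum in (2) by a bounded amount. The failure thus occurs from rest as well. Because (L) holds strictly, $P$, $X$, and $Y$ can also be perturbed to be positive definite.

## 5 Conclusion

The LMI criterion of Reference [9] for bounded i.i.d. input delays was shown to be false as printed and true once the Schur complement is taken inside the expectation. The proof evaluates the LMI on one test vector and sums the resulting inequality using Lemma 1. The printed condition remains sufficient when $\mathbb E(w-1)^2\le(w_M-1)(\mathbb E\sqrt{w-1})^2$ and, for deterministic inputs, when $Q\succeq0$.
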